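# Logarithmic stability number suffices for constant rank quadratic 0-1 programming under hypergraph sign conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of $\langle x,Ax\rangle+\langle c,x\rangle$ over $\{0,1\}^n$, where $A$ is symmetric of rank $d$ and the entries of $A$ have a nonpositive sum on every edge of a hypergraph $H$. For fixed $d$ and negative sums, Çela, Klinz and Meyer gave a polynomial time algorithm under three assumptions: $H$ has bounded edge size, stability number $\alpha=O(\log n)$, and polynomially many maximal stable sets.

We show that the second assumption alone suffices. Rational instances of length $L$ are solved in time $2^{O(\alpha d^2\log 2d)}n^{O(d)}L^{O(1)}$, without knowledge of $H$. Under a circuit form of the Exponential Time Hypothesis, the condition $\alpha=O(\log n)$ is also necessary for every fixed rank bound $d\ge2$. The same algorithm solves a larger version of their second special case, and it settles their question on hyperhypergraphs for hereditary classes, assuming $\mathrm P\ne\mathrm{NP}$.

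**Keywords:** quadratic 0-1 programming, constant rank matrix, stability number, parametric optimization, fixed-parameter tractability.

## 1 Introduction

**Problem statement.** Let $A=(a_{ij})$ be a symmetric rational $n\times n$ matrix of rank $d\ge 1$, where $n\ge2$, and let $c\in\mathbb Q^n$. We consider the problem

$$\min_{x\in\{0,1\}^n} f(x)=\langle x,Ax\rangle+\langle c,x\rangle. \tag{1}$$

For constant $d$ it is known as CR-QP01, and it is NP-hard even for $d=1$. We write $L$ for the encoding length of the instance, $V=\{1,\dots,n\}$, and $a(F)=\sum_{i,j\in F}a_{ij}$ for $F\subseteq V$.

Let $H$ be a hypergraph on $V$ with nonempty edges. We say that $A$ *fits* $H$ if $a(F)\le0$ for every edge $F$. A set is *stable* if it contains no edge, and the *stability number* $\alpha(H)$ is the largest size of a stable set.

Çela, Klinz and Meyer [4] also introduced *hyperhypergraphs*, whose edges are pairs $\{F_1,F_2\}$ of vertex sets. We record such an edge by the two vectors $\pm(\mathbf 1_{F_1}-\mathbf 1_{F_2})$. A hyperhypergraph is thus a set $Z=-Z$ of nonzero vectors in $\{0,\pm1\}^V$, and $A$ *fits* $Z$ if $\langle z,Az\rangle\le0$ for all $z\in Z$. A set is stable if it contains the support of no $z\in Z$, and $\alpha(Z)$ is defined as before. Hypergraphs correspond to the case $F_2=\emptyset$. In both settings $A$ fits *strictly* if all the inequalities are strict.

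**Related results.** Allemand, Fukuda, Liebling and Steiner [1] solved the CR-QP01 for negative semidefinite $A$ and $c=0$ by enumerating the vertices of a zonotope; see [19] for a recent account of this line of work. Hladík, Černý and Rada [13] solved the continuous relaxation for every matrix of fixed rank and every linear term. Ben-Ameur and Neto [3] solved the $\pm1$ version of the problem for fixed rank and $O(\log n)$ positive diagonal entries. Bipartite and factorized objectives of fixed rank are treated in [17] and [8].

The closest results are the following two theorems of [4]. Both give a polynomial time algorithm for fixed rank.

- Theorem 1 of [4] concerns matrices that strictly fit a hypergraph $H$. It assumes that (a) $H$ has bounded edge size, (b) $\alpha(H)=O(\log n)$, and (c) $H$ has polynomially many maximal stable sets.
- Theorem 2 of [4] concerns two edge-disjoint graphs $G^+,G^-$ on $V$ with $a_{ii}+a_{jj}\pm2a_{ij}<0$ on the edges of $G^\pm$. It assumes that (a) $G^+$ has polynomially many maximal stable sets, and (b) for each such set $S$, every orientation of $G^-[S]$ has polynomially many linear extensions.

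That paper ends by asking which hyperhypergraphs lead to polynomially solvable cases.

**Our results.** One algorithm, which is given only $A$ and $c$, solves the following three cases in polynomial time for every fixed rank.

(C1′) $A$ fits a hypergraph $H$ with $\alpha(H)=O(\log n)$ (Theorem 1). This removes assumptions (a) and (c) from Theorem 1 of [4]. More generally, for fixed rank the running time is $2^{O(\alpha(H))}$ times a polynomial.

(C2′) $A$ satisfies the nonstrict inequalities for $G^+$ and $G^-$, and for every stable set $S$ of $G^+$, every acyclic orientation of $G^-[S]$ has polynomially many ideals (Theorem 2). This removes assumption (a) from Theorem 2 of [4] and weakens assumption (b).

(C3) $A$ fits a hyperhypergraph of bounded stability number (Theorem 3).

Conditional lower bounds show how far such results can go. Under a circuit form of the Exponential Time Hypothesis, and for any rank bound $d\ge2$, (C1′) describes exactly the sequences of hypergraphs that give a polynomially solvable case. If $\mathrm P\ne\mathrm{NP}$, then (C3) does the same for hereditary classes of hyperhypergraphs. For general hyperhypergraphs, logarithmic stability number is not sufficient unless $\mathrm{FPT}=\mathrm W[1]$.

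The method of [4] enumerates stable sets, and in case (C1′) there can be $n^{\Theta(\log n)}$ of them. We count instead the solutions that become optimal when the linear term varies in a $d$-dimensional family. The main step, Proposition 5, bounds their number in terms of the corresponding number for a single stable set.

**Organization of the paper.** Section 2 contains the lower bounds. Section 3 presents the algorithm and the counting argument. Case (C1′) is treated in Section 4, and cases (C2′) and (C3) in Section 5. Section 6 separates the new classes from the earlier ones, and Section 7 concludes.

## 2 Complexity aspects of the CR-QP01

By the sparsification lemma [14], the Exponential Time Hypothesis (ETH) excludes $2^{o(m)}$ time algorithms for 3-SAT with $m$ clauses. By *circuit ETH* we mean the following stronger assumption: there is $\varepsilon>0$ such that, for all large $m$, every circuit deciding 3-SAT with $m$ clauses has size at least $2^{\varepsilon m}$. It is needed only to handle sequences that satisfy no computability or regularity condition.

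**Proposition 1** *For each $n$ let $Z_n$ be a hyperhypergraph on $n$ vertices. Consider the instances of (1) whose matrix has rank at most 2 and strictly fits $Z_n$. No polynomial time algorithm solves all of them if one of the following holds.*

*(i) ETH is true, and stable sets $S_n$ of $Z_n$ with $|S_n|/\log n\to\infty$ can be computed in time polynomial in $n$.*

*(ii) Circuit ETH is true, and $\alpha(Z_n)/\log n$ is unbounded.*

**Proof.** Let $S$ be stable in $Z_n$. Take a SUBSET SUM instance with target $t$ and nonnegative integers $b_i$, $i\in S$, and let $M=1+\sum b_i$. Put $h_i=0$ for $i\in S$, and put $b_i=0$, $h_i=2^iM$ for $i\notin S$. Define $A=bb^T-hh^T$ and $c=-2tb$.

Every $z\in Z_n$ has a nonzero entry outside $S$, so $|\langle h,z\rangle|\ge M>|\langle b,z\rangle|$. Hence $A$ strictly fits $Z_n$. As $b$ and $h$ have disjoint supports, the minimum of
$$f(x)=(\langle b,x\rangle-t)^2-t^2-\langle h,x\rangle^2$$
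equals $-t^2-(\sum h_i)^2$ exactly when the SUBSET SUM instance is feasible.

The standard reduction [6, Section 34.5] turns a 3-SAT formula with $m$ clauses into a SUBSET SUM instance with at most $8m$ numbers of $O(m)$ bits, which we may pad with zeros. In case (i), use the least $n$ with $|S_n|\ge8m$. Then $n=2^{o(m)}$, and a polynomial algorithm would decide the formula in time $2^{o(m)}$. In case (ii), take a sequence of values of $n$ along which $\alpha(Z_n)/\log n\to\infty$, put $m=\lfloor\alpha(Z_n)/8\rfloor$, and build a largest stable set into the circuit. This gives circuits of size $2^{o(m)}$ for infinitely many $m$. ∎

For hypergraphs, Theorem 1 will match this bound. The next result shows that edges $e_i-e_j$ behave differently. Its proof cancels a single concave square against other terms, an idea that goes back to Pardalos and Vavasis [16]. For the W[1]-hardness of integer quadratic programming with linear constraints, see Herrmann [12].

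**Proposition 2** *Consider matrices of rank at most 2 for which $V$ is partitioned into blocks such that $a_{ii}+a_{jj}-2a_{ij}<0$ for all distinct $i,j$ in the same block. For these matrices, problem (1) is W[1]-hard when parameterized by the number of blocks. Unless $\mathrm{FPT}=\mathrm W[1]$, it is not polynomially solvable when there are at most $\log_2n$ blocks.*

The number of blocks is the stability number of the corresponding hyperhypergraph.

**Proof.** We reduce from $k$-CLIQUE, which is W[1]-hard [7], in a graph on $\{0,\dots,m-1\}$ with $2\le k\le m$. For $\rho=mt+t'$ with $0\le t,t'<m$, let $\psi(\rho)=0$ if $t$ and $t'$ are adjacent, and $\psi(\rho)=1$ otherwise. Let
$$\phi(\rho)=\sum_{i=0}^{\rho-1}\lfloor i/m\rfloor=m\binom t2+tt'.$$
Introduce integer variables $0\le t_j<m$ for $1\le j\le k$, and $0\le\rho_{jl}<m^2$ for $1\le l<j\le k$. With $M=km$, define
$$g_{jl}(\rho)=\rho^2+\psi(\rho)+2(M^{j+l}-m)\phi(\rho),$$
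$$g_j(t)=\Big(M^{2j}-(k-j)-m\sum_{l<j}M^{j+l}\Big)t^2+m\sum_{l<j}(M^{j+l}-m)\,t .$$
These functions are nonnegative and have nondecreasing increments. Indeed, $\phi$ has nondecreasing increments, the second differences of $\psi$ are at least $-2$, and the leading coefficient of $g_j$ is at least $M^{2j}-(k-1)mM^{2j-1}>0$. Put
$$\Psi=\sum_jg_j(t_j)+\sum_{l<j}g_{jl}(\rho_{jl})-\Big(\sum_jM^jt_j\Big)^2 .$$
If $\rho_{jl}=mt_j+t_l$, then
$$g_{jl}(\rho_{jl})=\psi(\rho_{jl})+2M^{j+l}t_jt_l+t_l^2+mM^{j+l}t_j^2-m(M^{j+l}-m)t_j .$$
If this holds for all pairs, summation gives $\Psi=\sum_{l<j}\psi(\rho_{jl})$.

Number the pairs by $\pi(j,l)=0,1,\dots$, and let $\eta=\sum_{l<j} m^{2\pi(j,l)}(\rho_{jl}-mt_j-t_l)$. Each bracket has absolute value below $m^2$, so $\eta=0$ only if all brackets vanish. Let $\Omega=1+(m\sum_jM^j)^2$. The minimum of $\Psi+\Omega\eta^2$ is $0$ if there is a $k$-clique, and at least $1$ otherwise.

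Write each integer variable as the sum of a block of 0-1 variables. Give the $i$-th variable of the block the linear cost $g(i)-g(i-1)$, where $g$ is the function of that block. Since the increments are nondecreasing, the least cost of obtaining the sum $t$ is $g(t)-g(0)$. Up to a known constant, we obtain an instance of (1) with the same optimal value and with $A=\Omega bb^T-hh^T$. The vectors $b$ and $h$ are constant on each of the $\binom{k+1}2$ blocks.

Finally replace $h_i$ by $h_i+i\varepsilon$, where $\varepsilon>0$ is a rational of polynomial length, so small that all objective values change by less than $1/2$. Within a block we now have $a_{ii}+a_{jj}-2a_{ij}=-(i-j)^2\varepsilon^2<0$.

For the last claim, add before this perturbation one block of $2^{\binom{k+1}2+1}$ variables with $b_i=h_i=c_i=0$. ∎

## 3 General algorithmic framework

Call $S\subseteq V$ *positive* if $a(F)>0$ for every nonempty $F\subseteq S$, and let $\alpha(A)$ be the largest size of a positive set. If $A$ fits $H$, then every positive set is stable in $H$, so $\alpha(A)\le\alpha(H)$.

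Sections 3.1 and 3.2 reduce problem (1) to listing parametric optima. Section 3.3 divides these optima into few groups, each determined by a special set of coordinates. Sections 3.4 and 3.5 show that such a set has large positive subsets. The counting is completed in Section 3.6.

### 3.1 Parametric optima

We scale $A$ and $c$ to be integral and then replace $c_j$ by $c_j+2^{-j}$. A minimizer of the new function minimizes the old one, and $f$ now takes distinct values at distinct 0-1 points. By Gaussian elimination we write $A=U^TQU$, where $Q$ is a symmetric rational $d\times d$ matrix and $U$ has columns $u_1,\dots,u_n\in\mathbb Q^d$.

For $W\subseteq V$, we identify $\{0,1\}^W$ with the 0-1 vectors that vanish outside $W$. The restriction of $x$ to $T$ is denoted by $x_T$. Let $P(W)$ be the set of all $x\in\{0,1\}^W$ that are, for some $w\in\mathbb R^d$, the unique minimizer of
$$f_w(x)=f(x)+\langle w,Ux\rangle$$
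over $\{0,1\}^W$. We call these points *parametric optima*. Taking $w=0$ shows that $P(V)$ contains the minimizer of $f$.

For $y\in\mathbb R^d$ put $r(y)=c+U^Ty$. Part (ii) of the next lemma is the parametric form of the optimality condition in [4, Proposition 2].

**Lemma 1** *Let $x\in P(W)$.*

*(i) For every $T\subseteq W$ we have $x_T\in P(T)$.*

*(ii) There is a vector $y^x\in\mathbb R^d$ such that*
$$\langle r(y^x),z\rangle+\langle z,Az\rangle>0\quad\text{for all } z\ne0 \text{ with } x+z\in\{0,1\}^W. \tag{2}$$

**Proof.** Let $x$ uniquely minimize $f_w$, and put $x'=x-x_T$. For $\xi\in\{0,1\}^T$, the value $f_w(\xi+x')$ differs from $f_{w+2QUx'}(\xi)$ by a constant. This proves (i). With $y^x=w+2QUx$, the left side of (2) equals $f_w(x+z)-f_w(x)$, which proves (ii). ∎

We fix one such vector $y^x$ for each $x\in P(W)$. We also use the following standard fact. Given $m$ affine functions on $\mathbb R^d$, the set of those that are nonnegative at $y$ takes at most $(m+1)^d$ values as $y$ varies. Indeed, after a small positive constant is added to all the functions, each such set is attained in an open cell of an arrangement of at most $m$ hyperplanes, and there are at most $\sum_{i\le d}\binom mi$ cells [9]. The same bound holds with "positive" in place of "nonnegative".

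### 3.2 A generic algorithm

The algorithm is a dynamic program that discards dominated partial solutions, in the manner of Nemhauser and Ullmann [15].

**Algorithm $\mathcal P$**

1. Set $P_0=\{0\}$.
2. For $j=1,\dots,n$, form $K_j=P_{j-1}\cup(P_{j-1}+e_j)$. Let $P_j$ consist of those $x\in K_j$ for which the linear system $f_w(x)<f_w(x')$, $x'\in K_j\setminus\{x\}$, has a solution $w$.
3. Return the point of $P_n$ with the least value of $f$.

**Proposition 3** *Algorithm $\mathcal P$ solves (1) in time $\big(L\cdot\max_{W\subseteq V}|P(W)|\big)^{O(1)}$, with an absolute constant in the exponent.*

**Proof.** We show by induction that $P_j=P(W)$ for $W=\{1,\dots,j\}$. By Lemma 1(i), $P(W)\subseteq K_j$, and all points of $P(W)$ pass the test in Step 2.

Conversely, suppose that $x$ passes the test. Its system has a nonempty open solution set. The affine functions $w\mapsto f_w(\xi)$ have distinct constant terms, so this set contains a $w$ for which $f_w$ has a unique minimizer on $\{0,1\}^W$. That minimizer lies in $P(W)\subseteq K_j$ and therefore equals $x$.

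Each test is a linear program with at most $|K_j|$ constraints and coefficients of length polynomial in $L$. ∎

*Remark.* For fixed $d$, real data can be handled with a number of arithmetic operations polynomial in $n$ and $\max_W|P(W)|$. Use the perturbation $c_j+\varepsilon2^{-j}$ with a symbolic infinitesimal $\varepsilon$, which enters only the constant terms of the systems, and test the systems by Fourier–Motzkin elimination. The bounds on $|P(W)|$ below do not use rationality.

### 3.3 Reduction to tame sets

For $F\subseteq V$ let $\omega(F)=\sum_{j,l\in F,\ j\le l}|a_{jl}|$. Call $R\subseteq V$ *tame* if every $i\in R$ satisfies $a_{ii}>0$ and
$$\sum_{j\in F}|a_{ij}|\le 2a_{ii}+\omega(F)\qquad\text{for all }F\subseteq R\setminus\{i\}. \tag{3}$$

**Lemma 2** *The set $P(W)$ can be partitioned into at most $(2n+1)^d$ groups such that, for each group $X$, there is a tame set $R\subseteq W$ for which the map $x\mapsto x_R$ is injective on $X$.*

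**Proof.** Group the points $x$ according to which of the inequalities $r_j(y^x)\ge a_{jj}$ and $r_j(y^x)\le-a_{jj}$, $j\in W$, hold. There are at most $(2n+1)^d$ groups. Fix a group $X$.

By (2) with $z=\mp e_j$, the first inequality forces $x_j=0$ and the second forces $x_j=1$. Let $T$ be the set of indices $j\in W$ for which neither holds. The points of $X$ agree outside $T$, and
$$|r_j(y^x)|<a_{jj}\qquad\text{for all }j\in T,\ x\in X. \tag{4}$$
Choose an inclusion-minimal $R\subseteq T$ for which $x\mapsto x_R$ is injective on $X$.

Let $i\in R$. By minimality there are $x,x'\in X$ that agree on $R\setminus\{i\}$ and have $x_i=0$, $x'_i=1$. For $F'\subseteq R\setminus\{i\}$ put $z=\sum_{j\in F'}(1-2x_j)e_j$. Apply (2) at $x$ with the move $z+e_i$, and at $x'$ with the move $z-e_i$. Using (4), we obtain for both signs
$$0<2a_{ii}+\sum_{j\in F'}a_{jj}+\langle z,Az\rangle\pm2(Az)_i\le 2\big(a_{ii}+\omega(F')\pm(Az)_i\big).$$
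Thus $\big|\sum_{j\in F'}(1-2x_j)a_{ij}\big|\le a_{ii}+\omega(F')$.

Now split $F$ into two parts $F_1,F_2$ according to the sign of $(1-2x_j)a_{ij}$, and add the inequalities for the two parts. Since $\omega(F_1)+\omega(F_2)\le\omega(F)$, this gives (3). ∎

### 3.4 The entries of $A$ on a tame set

In this subsection and the next, $R$ is a nonempty tame set. Put $s_i=\sqrt{a_{ii}}$, and renumber so that $R=\{1,\dots,N\}$ and $s_1\le\dots\le s_N$. Define
$$s(F)=\sum_{j\in F}s_j,\qquad b_{ij}=\frac{a_{ij}}{s_is_j},\qquad E_i=\{j<i:\ |b_{ij}|>6\}.$$
The matrix $B=(b_{ij})$ has unit diagonal and rank at most $d$. It may be indefinite, so its entries need not be bounded. The next lemma controls the large ones.

**Lemma 3** *For every $i\in R$ we have $s(E_i)<s_i/2$, and*
$$\sum_{j\in F}|a_{ij}|\le3s_i^2+6s_i\,s(F)\qquad\text{for all }F\subseteq\{1,\dots,i-1\}. \tag{5}$$

**Proof.** We use induction on $i$, with the hypothesis that $\omega(F)\le4s(F)^2$ for all $F\subseteq\{1,\dots,i-1\}$. This is trivial for $i=1$.

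For $j\in E_i$, inequality (3) gives $6s_is_j<2s_i^2+s_j^2\le3s_i^2$, so $s_j<s_i/2$. Suppose that $s(E_i)\ge s_i/2$. Then some $F\subseteq E_i$ has $t=s(F)/s_i\in[1/2,1)$. By (3) and the hypothesis, $6t<2+4t^2$. This says $(2t-1)(t-1)>0$, which is false on $[1/2,1)$. Hence $s(E_i)<s_i/2$.

Applying (3) to $E_i$ now gives $\sum_{j\in E_i}|a_{ij}|\le2s_i^2+4s(E_i)^2\le3s_i^2$. All other $j<i$ satisfy $|a_{ij}|\le6s_is_j$, and (5) follows. Finally, for $F\subseteq\{1,\dots,i-1\}$,
$$\omega(F\cup\{i\})\le4s(F)^2+4s_i^2+6s_is(F)\le4\big(s(F)+s_i\big)^2,$$
which completes the induction. ∎

Next we show that $B$ is bounded on the edges of an interval graph, while the remaining entries have a small total effect. An *interval* is a nonempty set of consecutive elements of $R$. The proof uses bases of maximum volume, also known as barycentric spanners [2].

**Lemma 4** *There are intervals $I_1,\dots,I_N$ with $\min I_j=j$ such that*

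*(i) $|b_{ij}|\le6d$ whenever $I_i\cap I_j\ne\emptyset$;*

*(ii) the sets $D_i=\{j<i: I_i\cap I_j=\emptyset\}$ satisfy $\sum_{j\in D_i}|a_{ij}|\le(6d+3)a_{ii}$.*

**Proof.** Let $v_j=u_j/s_j$, so that $b_{ij}=\langle v_i,Qv_j\rangle$. For each nonempty subset of $R$, fix among its vectors $v_j$ a basis of their span that has maximum volume. By Cramer's rule, each vector of the subset is a combination of the at most $d$ basis vectors with coefficients in $[-1,1]$.

Run the following process in continuous time, starting at time $0$. Index $j$ becomes *alive* at time $s_j$, with a budget of $s_j$. At each moment, the members of the fixed basis of the set of alive indices spend their budgets at rate 1. An index ceases to be alive when its budget reaches zero. The set of alive indices changes at most $2N$ times, so the process is well defined. Put
$$I_j=\{i\ge j:\ j\text{ is alive at time }s_i\}.$$
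This is an interval starting at $j$. For $j<i$, it meets $I_i$ exactly when $j$ is alive at time $s_i$.

Suppose that $j<i$ is alive at time $s_i$ and $|b_{ij}|>6d$. Then $j\in E_i$, so $s_j<s_i/2$, and $j$ is alive throughout the period $[s_i/2,s_i)$. At each moment of this period, expressing $v_j$ in the current basis shows that some basis member $l$ has $|b_{il}|>6$. Since $s_l<s_i$, we have $l\in E_i$. The members of $E_i$ therefore spend at least $s_i/2$ in total, contradicting $s(E_i)<s_i/2$. This proves (i).

All members of $D_i$ have spent their budgets by time $s_i$, and the total rate of spending is at most $d$. Hence $s(D_i)\le ds_i$, and (5) gives (ii). ∎

### 3.5 Positive subsets of a tame set

Put
$$\Lambda=\lfloor d\log_2(48d^2)\rfloor,\qquad M=(48d^2+1)^d,\qquad \Gamma=1+3(\Lambda+1)M,\qquad C_d=8(12d+7)\Gamma .$$
Note that $\log C_d=O(d\log2d)$.

**Proposition 4** *For every tame set $R$ there is a probability distribution on the positive sets $S\subseteq R$ such that $\Pr(i\in S)\ge1/C_d$ for all $i\in R$. In particular, $|R|\le C_d\,\alpha(A)$.*

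The following lemma takes care of the pairs whose intervals meet. Its first step adapts the maximum volume principle for low rank approximation [11]. Its last step is the familiar random cut argument for directed graphs.

**Lemma 5** *There is a random set $S'\subseteq R$ that contains each index with probability at least $1/(8\Gamma)$, such that $b_{ij}>0$ for all $i,j\in S'$ with $I_i\cap I_j\ne\emptyset$.*

**Proof.** *Step 1: levels and local colourings.* For an interval $J$ let $R_J=\{j: I_j\supseteq J\}$, and define
$$\Phi(J)=\max\big\{8^{|Y|}\,|\det B[Y,Y']|:\ Y,Y'\subseteq R_J,\ |Y|=|Y'|\big\},$$
where the empty determinant is $1$. Minors of order above $d$ vanish, so Lemma 4(i) gives $1\le\Phi(J)\le(48d^2)^d$. Hence the *level* $\ell(J)=\lfloor\log_2\Phi(J)\rfloor$ lies in $\{0,\dots,\Lambda\}$. If $J'\subseteq J$, then $R_J\subseteq R_{J'}$ and $\ell(J')\ge\ell(J)$.

For each $J$ fix a maximizing pair $Y,Y'$. Give each index $j$ with $I_j\cap J\neq\emptyset$ the colour
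$$\chi_J(j)=\big(\lfloor4d\,b_{lj}\rfloor\big)_{l\in Y}.$$
By Lemma 4(i) there are at most $M$ colours, which we rename as elements of $\{1,\dots,M\}$. We claim that
$$J'\subseteq J,\quad \ell(J')=\ell(J),\quad i,j\in R_{J'},\quad \chi_J(i)=\chi_J(j)\quad\Longrightarrow\quad b_{ij}>0. \tag{6}$$

Indeed, $\Phi(J')<2\Phi(J)$, and $Y\cup Y'\cup\{i,j\}\subseteq R_{J'}$. Consider the row vector $\gamma=B[i,Y']\,B[Y,Y']^{-1}$. Each entry of $\gamma$ is zero or, up to sign, a minor of order $|Y|$ on $R_{J'}$ divided by $\det B[Y,Y']$. It therefore has absolute value at most 2.

Likewise, for $l\in\{i,j\}$, the Schur complement $b_{il}-\gamma B[Y,l]$ is zero or, up to sign, a minor of order $|Y|+1$ on $R_{J'}$ divided by $\det B[Y,Y']$. Its absolute value is at most $2/8$.

Since $i$ and $j$ have the same colour, $|\gamma B[Y,i]-\gamma B[Y,j]|<1/2$. Altogether $|b_{ij}-b_{ii}|<1$, which proves (6). If $Y$ is empty, the terms containing $\gamma$ are read as zero.

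*Step 2: partitions.* For $\lambda=0,\dots,\Lambda+1$, construct a partition $\Pi_\lambda$ of $R$ into intervals, called *blocks*, from left to right. The next block is the longest interval of level at least $\lambda$ that starts at the first uncovered point. If there is no such interval, the block is that point alone. Number the blocks from left to right.

The partition $\Pi_0$ has one block, and $\Pi_{\Lambda+1}$ consists of singletons. Moreover:

(P1) A block of $\Pi_\lambda$ with at least two points has level at least $\lambda$.

(P2) An interval of level at least $\lambda$ meets at most two blocks of $\Pi_\lambda$.

Property (P1) is immediate. For (P2), an interval that meets three blocks contains a whole block together with the following point. By construction, this subinterval has level below $\lambda$.

*Step 3: classes.* The indices $j$ with $|I_j|=1$ form one class. For any other $j$, let $\lambda\le\Lambda$ be the largest number such that $I_j$ lies in a block $J$ of $\Pi_\lambda$. Let $p_j<q_j$ be the numbers of the first and last blocks of $\Pi_{\lambda+1}$ that meet $I_j$.

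- If $q_j=p_j+1$, put $j$ in the class $(\text{short},\lambda,\,p_j\bmod2,\,\chi_{\{t\}}(j))$, where $t$ is the first point of block $q_j$.
- If $q_j\ge p_j+2$, put $j$ in the class $(\text{long},\lambda,\chi_J(j))$.

There are at most $\Gamma$ classes. Let $j<i$ belong to the same class, with $J'=I_i\cap I_j\ne\emptyset$. This cannot happen in the class of singletons.

If the class is short, equal parity forces $p_i=p_j$. Both intervals then contain the same point $t$, and (6), applied with both intervals equal to $\{t\}$, gives $b_{ij}>0$.

If the class is long, both intervals lie in the same block $J$ of $\Pi_\lambda$. Suppose that $b_{ij}\le0$. Then $\ell(J')>\ell(J)\ge\lambda$ by (6) and (P1), so $J'$ meets at most two blocks of $\Pi_{\lambda+1}$ by (P2). In particular $J'\ne I_i$. Thus $J'$ runs from the first point of $I_i$ to the last point of $I_j$, and
$$q_j\in\{p_i,\,p_i+1\}. \tag{7}$$

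*Step 4: sampling.* Choose a class uniformly at random. If it is not long, let $S'$ be the whole class. If it is long with parameter $\lambda$, toss an independent fair coin for each block of $\Pi_{\lambda+1}$. Let $S'$ consist of the members $j$ of the class for which blocks $p_j$ and $p_j+1$ show heads and block $q_j$ shows tails. Each member is kept with probability $1/8$, and no two kept members satisfy (7). ∎

**Proof of Proposition 4.** Colour the indices $1,\dots,N$ in this order with $12d+7$ colours. Give $i$ the colour for which the sum of $|a_{ij}|$, over the $j\in D_i$ of that colour, is least. By Lemma 4(ii), this sum is at most $\frac{6d+3}{12d+7}a_{ii}<\frac12a_{ii}$.

Choose a colour uniformly at random, independently of the set $S'$ from Lemma 5. Let $S$ be the set of members of $S'$ with that colour. Each index lies in $S$ with probability at least $1/C_d$. For $j<i$ in $S$ we have $a_{ij}>0$ unless $j\in D_i$. Hence every nonempty $F\subseteq S$ satisfies
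$$a(F)\ge\sum_{i\in F}\Big(a_{ii}-2\sum_{j\in F\cap D_i}|a_{ij}|\Big)>0 .$$
So $S$ is positive, and $\alpha(A)\ge\mathbb E|S|\ge|R|/C_d$. ∎

### 3.6 The number of parametric optima

The next bound holds for every symmetric matrix of rank $d$, without any sign condition.

**Proposition 5** *For every $W\subseteq V$,*
$$|P(W)|\le(2n+1)^d\,\max_{S\text{ positive}}|P(S)|^{C_d}.$$

**Proof.** We use the entropy argument of Shearer [5]. Let $X$ and $R$ be as in Lemma 2, let $\xi$ be uniformly distributed on $X$, and write $\operatorname{Ent}$ for entropy. For $i\in R$ put $h_i=\operatorname{Ent}(\xi_i\mid \xi_j:\ j\in R,\ j<i)$. Since $\xi_R$ determines $\xi$, we have $\sum_{i\in R}h_i=\log|X|$.

For $S\subseteq R$, the vector $\xi_S$ takes values in $P(S)$ by Lemma 1(i). As conditioning does not increase entropy, the chain rule gives
$$\log|P(S)|\ge\operatorname{Ent}(\xi_S)\ge\sum_{i\in S}h_i .$$
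Averaging over the distribution of Proposition 4, we find a positive set $S$ with $\log|P(S)|\ge(\log|X|)/C_d$. It remains to sum over the groups $X$. ∎

We also need two direct estimates. For a hyperhypergraph $Z$ and $S\subseteq V$, let $Z[S]$ be the set of members of $Z$ with support in $S$. For $r\in\mathbb R^V$ put
$$\operatorname{Loc}_Z(S,r)=\big\{x\in\{0,1\}^S:\ \langle r,z\rangle>0\text{ for all }z\in Z[S]\text{ with }x+z\in\{0,1\}^S\big\}.$$
These are the strict local minima of a linear function under the moves in $Z[S]$. Let $\nu_Z(S)=\max_r|\operatorname{Loc}_Z(S,r)|$. This number depends only on $Z[S]$ and $S$.

**Lemma 6** *Suppose that $A$ fits $Z$, and let $S\subseteq V$.*

*(i) $|P(S)|\le(|Z[S]|+1)^d\,\nu_Z(S)$.*

*(ii) If all stable subsets of $S$ have size at most $k$, then $|P(S)|\le(2\beta)^{d+1}$, where $\beta=\sum_{i\le k+1}\binom{|S|}i$.*

**Proof.** By (2), every $x\in P(S)$ lies in $\operatorname{Loc}_Z(S,r(y^x))$. The set $\operatorname{Loc}_Z(S,r(y))$ depends only on which of the affine functions $\langle r(y),z\rangle$, $z\in Z[S]$, are positive at $y$. This proves (i).

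For (ii), form $Z'$ by keeping one pair $\pm z$ for each inclusion-minimal support in $Z[S]$. The stable subsets of $S$ do not change. Minimal supports are nonempty and have at most $k+1$ elements, so $|Z'|+1\le2\beta$.

The Sauer–Shelah lemma [18] states that a family of more than $\sum_{i\le k}\binom{|S|}i$ vectors in $\{0,1\}^S$ realizes all 0-1 patterns on some set of $k+1$ coordinates. Such a set contains the support of some $z\in Z'$. If the family were $\operatorname{Loc}_{Z'}(S,r)$, it would contain one point admitting the move $z$ and another admitting $-z$. Then $\langle r,z\rangle$ would be both positive and negative. Hence $\nu_{Z'}(S)\le\beta$, and (i) applied to $Z'$ finishes the proof. ∎

## 4 A polynomial time algorithm for case C1′

Our main result is the following.

**Theorem 1** *For rational $A$ of rank $d$ and every rational $c$, Algorithm $\mathcal P$ solves (1) in time*
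$$2^{O(\alpha(A)\,d^2\log2d)}\;n^{O(d)}\;L^{O(1)},$$
*where the implied constants are absolute. In particular, for fixed $d$ it runs in polynomial time on the matrices that fit a hypergraph $H$ with $\alpha(H)=O(\log n)$, whatever the edge sizes and the number of maximal stable sets of $H$.*

**Proof.** Write $\alpha=\alpha(A)$. Proposition 5 and the trivial bound $|P(S)|\le2^{|S|}$ already give $|P(W)|\le(2n+1)^d2^{C_d\alpha}$. By Proposition 3, this proves the statement for fixed $d$.

To obtain the stated dependence on $d$, let $X$ and $R$ be as in Lemma 2. Then $|X|\le|P(R)|$ by Lemma 1(i), and $|R|\le C_d\alpha$ by Proposition 4. If $\alpha=0$, then $|X|=1$.

Otherwise apply Lemma 6(ii) to $R$ and to $Z=\{\pm\mathbf 1_F: F\neq\emptyset,\ a(F)\le0\}$, whose stable sets are the positive sets. Here
$$\beta\le\sum_{i\le\alpha+1}\binom{C_d(\alpha+1)}i\le(eC_d)^{\alpha+1}.$$
Thus $|X|\le(2\beta)^{d+1}=2^{O(\alpha d^2\log2d)}$. There are at most $(2n+1)^d$ groups, and Proposition 3 completes the proof. ∎

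Together with Proposition 1(ii), this classifies the sequences of hypergraphs.

**Corollary 1** *Assume circuit ETH. Fix $d\ge2$, and for each $n$ let $H_n$ be a hypergraph on $n$ vertices. Problem (1), restricted to matrices of rank at most $d$ that fit $H_n$, is polynomially solvable if and only if $\alpha(H_n)=O(\log n)$. The same holds for matrices that fit strictly.*

## 5 Polynomial time algorithms for cases C2′ and C3

Let $G^+$ and $G^-$ be graphs on $V$, and suppose that
$$a_{ii}+a_{jj}+2a_{ij}\le0\ \text{ for } \{i,j\}\in E(G^+),\qquad a_{ii}+a_{jj}-2a_{ij}\le0\ \text{ for }\{i,j\}\in E(G^-). \tag{8}$$
An *ideal* of an acyclic directed graph is a vertex set that contains all predecessors of each of its members.

**Theorem 2** *Fix $d$, and let $A$ have rank $d$ and satisfy (8). Suppose that for every stable set $S$ of $G^+$, every acyclic orientation of $G^-[S]$ has at most $\mu$ ideals. Then Algorithm $\mathcal P$ solves (1) in time polynomial in $L$ and $\mu$.*

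We derive this from a statement on general hyperhypergraphs. Let $H(Z)$ be the hypergraph whose edges are the sets $F$ with $\mathbf 1_F\in Z$.

**Theorem 3** *Let $A$ have rank $d$ and fit the hyperhypergraph $Z$.*

*(i) For fixed $d$, Algorithm $\mathcal P$ runs in time polynomial in $L$, $|Z|$ and $\nu=\max\{\nu_Z(S): S\text{ stable in }H(Z)\}$.*

*(ii) Algorithm $\mathcal P$ runs in time $n^{O(d(\alpha(Z)+1))}L^{O(1)}$.*

**Proof.** Positive sets are stable in $H(Z)$. Proposition 5 and Lemma 6(i) therefore give
$$|P(W)|\le(2n+1)^d\big((|Z|+1)^d\nu\big)^{C_d}.$$
Lemma 6(ii) gives $|P(W)|\le\big(2(n+1)^{\alpha(Z)+1}\big)^{d+1}$. Both claims now follow from Proposition 3. ∎

**Proof of Theorem 2.** Let $Z$ consist of the vectors $\pm(e_i+e_j)$ for the edges of $G^+$ and $\pm(e_i-e_j)$ for the edges of $G^-$. Then $A$ fits $Z$, $|Z|\le2n^2$ and $H(Z)=G^+$.

Let $S$ be stable in $G^+$ and let $r\in\mathbb R^V$. Order $S$ by nondecreasing $r_j$, and orient each edge of $G^-[S]$ from its earlier to its later end. Let $x\in\operatorname{Loc}_Z(S,r)$. If an arc $(j,i)$ had $x_j=0$ and $x_i=1$, the move $e_j-e_i$ would give $r_j>r_i$, contrary to the order. So the support of $x$ is an ideal. Hence $\nu_Z(S)\le\mu$, and Theorem 3(i) applies. ∎

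A class of hyperhypergraphs is *hereditary* if it is closed under passing from $Z$ to $Z[S]$, viewed as a hyperhypergraph on $S$ with the vertices renumbered. For such classes the question of [4] has the following answer.

**Corollary 2** *Fix $d\ge1$ and a hereditary class of hyperhypergraphs. Consider problem (1) for matrices of rank at most $d$ that fit a member of the class. It is polynomially solvable if the stability numbers in the class are bounded, and NP-hard otherwise.*

**Proof.** The first case is Theorem 3(ii). In the second case the class contains the edgeless hyperhypergraph of every order, so all matrices of rank one are admitted. ∎

## 6 Comparison with earlier special cases

### 6.1 Containment

Theorem 1 contains Theorem 1 of [4]. It also contains the case of $O(\log n)$ positive diagonal entries [3], because every member $i$ of a positive set has $a_{ii}>0$. Negative semidefinite matrices have $\alpha(A)=0$. We do not claim a better running time on these earlier classes.

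Assumption (b) in Theorem 2 of [4] implies by itself that $\mu$ can be taken polynomial in our Theorem 2. To see this, extend a stable set $S$ to a maximal one $S'$. Extend the given acyclic orientation to $G^-[S']$ along a linear order in which $S$ comes first. Every ideal on $S$ remains an ideal on $S'$, and every ideal is an initial segment of a linear extension. Thus the number of ideals is at most $n+1$ times the number of linear extensions.

### 6.2 Separating examples

Let $n\ge4$, $k=\lfloor\log_2n\rfloor$ and $\sigma_i=(8k)^i$, and put
$$a_{ij}=(2k+1)\sigma_i\sigma_j-\sigma_i^2-\sigma_j^2 .$$
This matrix has rank at most 3 and polynomial encoding length. We have
$$a(F)=(2k+1)\Big(\sum_{i\in F}\sigma_i\Big)^2-2|F|\sum_{i\in F}\sigma_i^2 ,$$
which is positive for $1\le|F|\le k$. It is negative for $|F|>k$, because
$$\Big(\sum_{i\in F}\sigma_i\Big)^2\le\Big(1-\frac1{8k}\Big)^{-2}\max_{i\in F}\sigma_i^2<\frac{2k+2}{2k+1}\max_{i\in F}\sigma_i^2 .$$
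Hence $\alpha(A)=k$, and Theorem 1 gives polynomial time for every $c$.

No choice of hypergraph brings these matrices under Theorem 1 of [4]. Every edge must have more than $k$ elements. Moreover, all $\binom nk=n^{\Theta(\log n)}$ sets of size $k$ are stable, whereas assumptions (b) and (c) allow only polynomially many stable sets.

Theorem 2 of [4] does not apply either. Both $G^+$ and $G^-$ must be edgeless, since $k\ge2$ and $a_{ii}+a_{jj}-2a_{ij}=(2k+1)(\sigma_i-\sigma_j)^2>0$ for $i\ne j$. All diagonal entries are positive, which excludes [3]. If $c_1=-a_{11}$ and the other $c_j$ are large, the continuous relaxation has the unique minimizer $e_1/2$, so solving it as in [13] does not solve (1).

The new conditions are weaker even for graphs. If $G^+$ is a disjoint union of $\lfloor\log_2n\rfloor$ cliques of nearly equal size and $G^-$ is edgeless, then Theorems 1 and 2 both apply, although $G^+$ has $n^{\Theta(\log n)}$ maximal stable sets. If $G^+$ is edgeless and $G^-$ consists of two disjoint cliques of size $n/2$, then each acyclic orientation has $(n/2+1)^2$ ideals but $\binom n{n/2}$ linear extensions.

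## 7 Conclusions

For fixed rank, logarithmic stability number is enough to make the hypergraph case of the CR-QP01 polynomially solvable. Under circuit ETH it is also necessary for rank bounds $d\ge2$. The algorithm is a plain dynamic program, and the hypergraph enters only in its analysis.

Two questions remain open. First, we have not classified arbitrary, non-hereditary sequences of hyperhypergraphs. Theorem 3 gives sufficient conditions, but by Theorem 1 and Proposition 2 the stability number alone cannot decide this case unless $\mathrm{FPT}=\mathrm W[1]$. Second, can the factor $2^{O(\alpha d^2\log2d)}$ in Theorem 1 be replaced by $2^{O(\alpha)}$, with a constant independent of the rank? Such a bound would bring the algorithm closer to the zonotope methods [1, 10] that are available for negative semidefinite matrices.
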